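\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{The Annealed Split Gibbs Sampler:\\ Exact Schedule Conditions and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The split Gibbs sampler is a standard tool for posterior sampling with diffusion priors. It targets the posterior only in the limit as a coupling variance $h\to0$, so implementations decrease $h$ along a schedule $h_k$. Existing theory asks that the decrease be sufficiently slow, without saying how slow. We answer this question for smooth likelihoods and arbitrary priors. Summable schedules, including geometric ones, fail for every nondegenerate prior. The Robbins--Monro condition $\sum_k h_k=\infty$ is sufficient exactly when the gradient energy of the prior is irreducible. If the support of the prior has a widest gap $\Delta>0$, the critical schedule is $\Delta^2/(8\log k)$. Under a Poincar\'e inequality for the posterior alone, we also establish finite error bounds with no regularity assumption on the prior. A schedule of order $1/k$ attains total variation error $\mathcal O(1/N)$ after $N$ steps. A matching lower bound shows that no schedule improves this rate, or its linear dependence on the condition number and the number of measurements.
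\end{abstract}

\section{Introduction}
Many inverse problems in imaging and the sciences call for samples from a posterior distribution
\begin{equation}\label{eq:post}
\pi(dx)=\frac1Z\,e^{-f(x)}\mu(dx),\qquad x\in\R^d,
\end{equation}
where $f$ is a negative log-likelihood and $\mu$ is a prior. When the prior is a diffusion model, its density is unavailable and may not exist. The model does provide a way to sample $X\sim\mu$ given an observation of $X$ in Gaussian noise. The \emph{split Gibbs sampler} \citep{vono2019} needs no other access to the prior. It relaxes \eqref{eq:post} to the joint law
\begin{equation}\label{eq:joint}
\Pi_h(dx,dw)\;\propto\;\exp\Big\{-f(w)-\frac{|x-w|^2}{2h}\Big\}\,\mu(dx)\,dw
\end{equation}
and draws the two blocks in turn. This construction underlies the plug-and-play samplers of \citet{bouman2023}, \citet{coeurdoux2024}, \citet{xu2024} and \citet{wu2024}.

The $x$-marginal of \eqref{eq:joint} approaches $\pi$ as $h\to0$, but the chain then slows down. The usual remedy is to anneal, using a decreasing value $h_k$ at iteration $k$. The target then changes at every step, and results for a fixed Gibbs sampler no longer apply. \citet{xu2024} prove consistency for piecewise constant schedules in a limit where the plateaus become infinitely long. Their result identifies no particular schedule that works and gives no rate. Recent work still states the requirement as decreasing the coupling ``sufficiently slowly'' \citep{zhang2026}.

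In this paper we determine how slowly the coupling must decrease. The answer depends on the prior and not on the likelihood. For well-connected priors, $h_k$ behaves as a learning rate, and $\sum_kh_k=\infty$ is necessary and sufficient. We characterize exactly the priors for which this is true. For priors with separated components, $h_k$ behaves as a temperature and must decrease logarithmically, with a critical constant that we identify. We then give finite error bounds for general decreasing schedules, and find a schedule that is optimal in the worst case up to a universal constant.

Section 2 reviews related work. Section 3 describes the sampler and the two roles of the coupling. Section 4 states the convergence criteria and the finite error bounds, and Section 5 gives lower bounds valid for all schedules. Section 6 discusses what remains open.

\section{Background and Motivation}
\paragraph{Split Gibbs and Proximal Samplers}
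For a fixed coupling, \citet{vono2022} bound the bias and mixing time of the split Gibbs sampler under convexity and regularity assumptions, and \citet{yuan2023} prove linear convergence for strongly log-concave models on networks. For diffusion priors, \citet{xu2024} give a fixed-coupling error bound in terms of an unspecified spectral gap. \citet{wu2024} bound an averaged Fisher information relative to the relaxed target.

Other methods avoid the bias by changing the algorithm. The proximal sampler \citep{lee2021,chen2022} is exact, but needs a denoising sampler for the posterior itself. \citet{liu2026} treat composite log-concave targets, and \citet{wang2026} remove the bias for linear Gaussian likelihoods by a covariance correction. Our subject is the uncorrected sampler, which is used with nonlinear likelihoods and general priors.

\paragraph{Learning Rates and Cooling Schedules}
In stochastic approximation the steps must have a divergent sum \citep{robbins1951}, and the same condition governs decreasing-step Euler schemes for diffusions \citep{lamberton2002}. In constrained optimization, \citet{jiang2022} analyze an increasing quadratic penalty by treating its reciprocal as a learning rate. We use this identification for the penalty $1/h$ in \eqref{eq:joint}.

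Simulated annealing follows a different rule. \citet{hajek1988} showed that temperatures $T_k\downarrow0$ succeed on a finite space exactly when $\sum_ke^{-E/T_k}=\infty$, where $E$ is a critical depth. \citet{holley1989} developed the corresponding spectral gap estimates for diffusions. Both kinds of condition arise for the split Gibbs sampler.

\section{The Annealed Split Gibbs Sampler}
Let $\varphi_h$ be the $N(0,hI)$ density, and write $\nu(g)=\int g\,d\nu$. Set
\[
\ell=e^{-f},\qquad \ell_h=\ell*\varphi_h,\qquad \mu_h=\mu*\varphi_h,\qquad Z_h=\mu(\ell_h).
\]
The $x$-marginal of \eqref{eq:joint} is $\pi_h=\ell_h\mu/Z_h$, and we put $\pi_0=\pi$. Algorithm \ref{alg} performs one Gibbs sweep at each coupling. We denote the law of $X_k$ by $\nu_k$.

\begin{algorithm}[htb]
\caption{Annealed split Gibbs sampler}\label{alg}
\begin{algorithmic}
\STATE {\bfseries input:} initial point $X_0$, couplings $h_1,h_2,\dots$
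\FOR{$k=1,2,\dots$}
\STATE draw $W_k$ with density proportional to $\ell(w)\varphi_{h_k}(w-X_{k-1})$
\STATE draw $X_k$ with law proportional to $\varphi_{h_k}(W_k-x)\,\mu(dx)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

One sweep has the kernel $K_hg(x)=\E[\,\E[g(X)\mid W]\mid X=x]$, where $(X,W)\sim\Pi_h$. As for every two-block Gibbs sampler, $K_h$ is self-adjoint on $L^2(\pi_h)$ and $0\preceq K_h\preceq I$ \citep{liu1994}. Its Dirichlet form is
\begin{equation}\label{eq:dir}
D_h(g)=\langle g,(I-K_h)g\rangle_{\pi_h}=\E\Var(g(X)\mid W).
\end{equation}
We write $\|\cdot\|_h$ and $\Var_h$ for the $L^2$ norm and the variance under $\pi_h$. On these objects an iteration index stands for its coupling, so that $K_k=K_{h_k}$ and $\pi_k=\pi_{h_k}$.

\paragraph{Intuition and Convergence}
Suppose for a moment that $\mu$ has a smooth density. For small $h$, the first draw moves the state by about $-h\nabla f$ and the second by about $h\nabla\log\mu$. Each adds noise of variance $h$. A sweep thus resembles a Langevin step of size $h$, and $\sum_kh_k$ measures elapsed time.

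Now suppose that the support of $\mu$ has two pieces at distance $\Delta$. To change pieces, the auxiliary variable must travel about halfway across. This has probability near $e^{-\Delta^2/(8h)}$, so $h$ acts as a temperature.

\paragraph{Contrast to Prior Work}
The Langevin approximation is unavailable for singular or rough priors. Classical annealing arguments, on the other hand, require a spectral gap for each intermediate target. We work directly with \eqref{eq:dir}, which is the least mean squared error in recovering a feature $g(X)$ from $W$. This quantity is defined for every prior and captures both regimes.

\section{Theoretical Analysis}
This section states the main results. All proofs are in the Appendix. Throughout, $\mu$ is a Borel probability measure that is not a point mass, and $S$ is its support.

\begin{assumption}\label{a:f}
The function $f$ is nonnegative and has an $L$-Lipschitz gradient. It depends on $x$ only through the projection onto a subspace of dimension $m$, where $1\le m\le d$.
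\end{assumption}

Convexity is not required, and $m=d$ is always allowed. Our bounds involve
\[
B=m+\log(1/Z).
\]
For a well-specified model with $m$ linear measurements $y=Ax+N(0,\sigma^2I)$, take $f=|y-Ax|^2/(2\sigma^2)$. The mean of $\log(1/Z)$ over $y$ is then $m/2$ plus the mutual information between signal and data.

\begin{assumption}\label{a:h}
The couplings $h_k>0$ are nonincreasing and tend to zero.
\end{assumption}

The ratio $d\pi_h/d\pi$ is unbounded in general. The first proposition provides the control that we use in its place.

\begin{proposition}\label{p:path}
Under Assumption \ref{a:f}, let $\omega(h)=2LBh$, and let $g$ be measurable with $0\le g\le1$. On the interval $0\le h\le1/(2L)$:

(a) The measure $e^{\omega(h)}\pi_h$ is nondecreasing in $h$. Hence $\TV(\pi_h,\pi_{h'})\le|\omega(h)-\omega(h')|$.

(b) The quantity $e^{Lh}\{2B-\log\pi_h(g)\}$ is nondecreasing in $h$.

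(c) For $h>0$, $|\partial_h\pi_h(g)|\le4LB\,\Var_h(g)^{1/2}$.
\end{proposition}

Let $\cC$ be the class of bounded $C^1$ functions on $\R^d$ with bounded gradient, and let $\cE(g)=\pi(|\nabla g|^2)$. The next proposition says that a sweep obeys the basic inequalities of a gradient step on $\cE$ with learning rate of order $h$.

\begin{proposition}\label{p:step}
Under Assumption \ref{a:f}, let $g$ and $v$ be bounded and measurable.

(a) $\|K_hg-v\|_h^2\le\|g-v\|_h^2+D_h(v)$.

(b) If $Lh\le1/2$, then $K_hg\in\cC$ and
\[
\Var_h(g)-\Var_h(K_hg)\ge\max\big\{D_h(g),\ h\,\pi_h(|\nabla K_hg|^2)\big\}.
\]

(c) If $v\in\cC$, then $\limsup_{h\to0}D_h(v)/h\le\cE(v)$.
\end{proposition}

We call the sampler \emph{consistent} if $\nu_k\to\pi$ weakly from every starting point. We say that it \emph{fails} if the starting points from which $\nu_k\to\pi$ weakly form a Lebesgue null set.

Call $\mu$ \emph{irreducible} if, whenever $g_n\in\cC$ converge to $g$ in $L^2(\mu)$ and $\mu(|\nabla g_n|^2)\to0$, the limit $g$ is constant $\mu$-almost everywhere. This is the notion of connectedness for measures used in homogenization \citep{zhikov1996}. It holds for a positive continuous density on a connected open set or a connected smooth submanifold. It is stronger than connectedness of the support: the density $|x|$ on $[-1,1]$ is not irreducible.

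\begin{theorem}\label{t:rm}
Let Assumptions \ref{a:f} and \ref{a:h} hold.

(a) If $\sum_kh_k<\infty$, the sampler fails.

(b) If $\mu$ is irreducible and $\sum_kh_k=\infty$, then $\nu_k(A)\to\pi(A)$ for every Borel set $A$ and every initial law.

(c) If $\mu$ is not irreducible, the sampler fails for some schedule that satisfies Assumption \ref{a:h} and $\sum_kh_k=\infty$.
\end{theorem}

In particular, geometric decay to zero is never consistent, however close its ratio is to one. Part (b) needs no square summability and no bound on $h_k/h_{k+1}$. To treat the remaining priors, define the widest gap of the support,
\[
\Delta=\sup\{\dist(A,S\setminus A):\ \emptyset\ne A\subsetneq S\}\in[0,\infty].
\]

\begin{theorem}\label{t:hajek}
Let Assumptions \ref{a:f} and \ref{a:h} hold, and put $H(c)=\sum_ke^{-c/h_k}$.

(a) If $H(c)=\infty$ for some $c>\Delta^2/8$, or for every $c>0$, then $\TV(\nu_k,\pi)\to0$ for every initial law.

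(b) If $H(c)<\infty$ for some $c<\Delta^2/8$, the sampler fails.

(c) If $S$ is finite, the sampler is consistent when
\[
\sum_k\sqrt{h_k}\,\exp\Big(-\frac{\Delta^2}{8h_k}\Big)=\infty,
\]
and fails otherwise.
\end{theorem}

Part (c) covers a diffusion model that has memorized its training set. There $\Delta$ is the length of the longest edge in a Euclidean minimum spanning tree of the data. We can also describe the schedules that need no knowledge of the prior.

\begin{corollary}\label{c:univ}
Under Assumptions \ref{a:f} and \ref{a:h}, a schedule is consistent for every prior if and only if $H(c)=\infty$ for every $c>0$. It is consistent for every prior with connected support if and only if $H(c)=\infty$ for some $c>0$.
\end{corollary}

Table \ref{tab} collects these criteria. For compactly supported priors, Theorems \ref{t:rm} and \ref{t:hajek} hold for every nonnegative, locally Lipschitz $f$, which includes phase retrieval (Appendix \ref{s:lip}).

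\begin{table}[htb]
\centering
\caption{Conditions for consistency throughout a class of priors}\label{tab}
\begin{tabular}{ll}
\toprule
Class & Necessary and sufficient condition\\
\midrule
Any one irreducible prior & $\sum_kh_k=\infty$\\
All priors with connected support & $\sum_ke^{-c/h_k}=\infty$ for some $c>0$\\
Any one finitely supported prior & $\sum_k\sqrt{h_k}\,e^{-\Delta^2/(8h_k)}=\infty$\\
All priors & $\sum_ke^{-c/h_k}=\infty$ for every $c>0$\\
\bottomrule
\end{tabular}
\end{table}

To obtain rates we impose a quantitative form of irreducibility.

\begin{assumption}\label{a:p}
The posterior satisfies $\Var_\pi(g)\le C_P\,\cE(g)$ for all $g\in\cC$.
\end{assumption}

No such inequality is assumed for the prior or for the relaxed targets $\pi_h$, and $\pi$ may be singular. We measure the initial law by $M=\|d\nu_0/d\pi\|_{L^2(\pi)}$. A draw from the prior has $M^2\le\exp(\sup_Sf)$.

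\begin{theorem}\label{t:finite}
Let Assumptions \ref{a:f}, \ref{a:h} and \ref{a:p} hold, with $h_1\le\min\{C_P,1/(8LB)\}$. For $0\le j<N$, define
\[
\theta_j=\min_{j\le n<N}\ \max\Big\{\exp\Big(-\frac{h_{n+1}+\dots+h_N}{14\,C_P}\Big),\ \exp\Big(-\frac1{3Lh_{n+1}}\Big)\Big\}.
\]
Then
\[
\TV(\nu_N,\pi)\le2M\theta_0+2LBh_N+5LB\sum_{j=1}^{N-1}(h_j-h_{j+1})\,\theta_j .
\]
\end{theorem}

The three terms are the initial error, the bias of the last target, and the lag behind the moving target. For $h_k=h_1k^{-\gamma}$ with $0<\gamma<1$, take $n=\lfloor N/2\rfloor$ when $j\le N/2$, and use $\theta_j\le1$ otherwise. This gives the rate $\mathcal O(N^{-\gamma})$ whenever $M<\infty$. For $\gamma>1$ the sampler fails by Theorem \ref{t:rm}. The best rate occurs at $\gamma=1$.

\begin{corollary}\label{c:rate}
Under Assumptions \ref{a:f} and \ref{a:p}, with $M<\infty$, set
\[
\kappa=1+C_PL(B+\log M),\qquad k_0=\lceil448\kappa\rceil,\qquad k_1=\lceil k_0\log M\rceil,
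\]
and $h_k=56C_P/\{k_0+(k-k_1)_+\}$. There is a universal constant $C$ such that
\[
\TV(\nu_N,\pi)\le\frac{C\kappa}{N-k_1}\qquad\text{for all }N>k_1.
\]
\end{corollary}

Thus $\mathcal O(\kappa(\log M+1/\varepsilon))$ sweeps give error $\varepsilon$, with a schedule that does not depend on $\varepsilon$. The ambient dimension does not appear explicitly. If sweep $k$ is implemented with total variation error $\delta_k$ on average under $\nu_{k-1}$, the triangle inequality adds $\sum_{k\le N}\delta_k$ to the bound.

\paragraph{Remarks on the Techniques}
Summing the changes of the invariant law is classical in simulated annealing \citep{mitra1986}. Proposition \ref{p:step}(b) is a counterpart of the variance contraction that \citet{chen2022} prove for the proximal sampler. Two further ingredients allow arbitrary priors. First, Proposition \ref{p:path}(b) transfers small probabilities between targets with a loss in the exponent, and this loss stays bounded over the whole schedule. That is why an inequality for $\pi$ alone suffices. Second, Proposition \ref{p:step} compares $D_h/h$ with $\cE$ in both directions. This leads to the exact characterization in Theorem \ref{t:rm}, where no spectral gap is assumed.

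\section{Sharpness of the Rates}
We now show that the rates cannot be improved by tuning. Each example below is a single instance, fixed before the schedule is chosen. The schedule may depend on the instance and on $N$, and need not be monotone.

\begin{theorem}\label{t:lower}
There are universal constants $c,C>0$ for which the following hold.

(a) For every $m=d\ge2$ and $L\ge C$, there is an instance of Assumptions \ref{a:f} and \ref{a:p}, with a log-concave prior, $C_P=1/2$, $B\le m+2$ and $M\le2$, such that
\[
\TV(\nu_N,\pi)\ge c\,\min\Big\{1,\ Lm\Big(\frac1N+\min_{k\le N}h_k\Big)\Big\}
\]
for all $N\ge1$ and all $h_1,\dots,h_N>0$.

(b) Let $\mu=\nu_0$ be uniform on $\{-1,1\}$ and $f(x)=(x-1)^2/2$. Then $\TV(\nu_N,\pi)\ge c/\log(N+1)$ for all $N\ge1$ and all $h_1,\dots,h_N>0$.
\end{theorem}

Rescaling space changes $C_P$ and preserves the condition number $C_PL$. Consider instances with $m\ge2$, $M\le2$, $B\le2m$ and $C_PL$ above a universal constant. By part (a) and Corollary \ref{c:rate}, the worst-case number of sweeps needed by the best schedule to reach a small error $\varepsilon$ is
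\[
\Theta\big(C_PL\,m/\varepsilon\big).
\]
Part (a) also shows that the rate $N^{-\gamma}$ is sharp for polynomial schedules. Part (b) shows that without Assumption \ref{a:p}, even a prior on two points can require $e^{\Omega(1/\varepsilon)}$ sweeps. This obstruction belongs to the sampler, and is separate from the computational hardness of posterior sampling proved by \citet{gupta2024}.

\section{Discussion}
We have identified the annealing schedules under which the split Gibbs sampler reaches the posterior, and its optimal worst-case rate under a Poincar\'e inequality. For well-connected posteriors, the results favor a plateau followed by decay of order $1/k$ over geometric decay. For separated modes, annealing may be unable to remove the bias at a useful speed, and a bias correction is then the better route to high accuracy.

Some questions remain. Theorem \ref{t:rm}(b) gives convergence on every Borel set, and we do not know whether it holds in total variation for all irreducible priors. Our lower bound does not address the term $\log(1/Z)$ when it is much larger than $m$. Finally, the asymptotic result of \citet{xu2024} allows rougher likelihoods than ours. Likelihoods that vanish on an open set can create gaps of their own, and would need a criterion that involves both $f$ and $\mu$.

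\newpage
\appendix
\section*{Appendix}
\section{Proofs of Theoretical Results}
We write $\|\cdot\|_1$ for the total mass norm of a signed measure, so that $\|\nu-\nu'\|_1=2\TV(\nu,\nu')$ for probability measures. The symbols $\xi,\xi'$ denote independent standard Gaussian variables or vectors.

\subsection{Proof of Proposition \ref{p:path}}
\begin{proof}
Let $0<Lh\le1/2$. The potential of $W$ given $X=x$ is $(1/h-L)$-strongly convex and has a $(1/h+L)$-Lipschitz gradient. The covariance inequality of \citet{bl1976} and the Cram\'er--Rao inequality give
\begin{equation}\label{eq:cov}
\frac h{1+Lh}\,I\preceq\Cov(W\mid X=x)\preceq\frac h{1-Lh}\,I\preceq2hI .
\end{equation}
Put $f_h=-\log\ell_h\ge0$. Since $\nabla^2f_h=I/h-\Cov(W\mid X=x)/h^2$, we have $-2LI\preceq\nabla^2f_h\preceq LI$. Nonnegativity and the upper bound imply $|\nabla f_h|^2\le2Lf_h$. The Hessian has rank at most $m$. By the heat equation,
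\[
-\frac{mL}2\le\partial_h\log\ell_h=\frac12\big(|\nabla f_h|^2-\operatorname{tr}\nabla^2f_h\big)\le L(f_h+m).
\]
In particular $\partial_h\ell_h$ is uniformly bounded, so we may differentiate under $\mu$. Jensen's inequality gives $\pi_h(f_h)\le\log\pi_h(e^{f_h})=\log(1/Z_h)$. Averaging the last display under $\pi_h$ yields
\[
-mL/2\le\partial_h\log Z_h\le L\{\log(1/Z_h)+m\}.
\]
The lower bound implies $\log(1/Z_h)\le\log(1/Z)+m/4$. Let $p_h=\ell_h/Z_h$ and $s_h=\partial_h\log p_h$. Combining these estimates,
\begin{equation}\label{eq:score}
-2LB\le s_h\le L\{2B+\log(1/p_h)\}.
\end{equation}
The lower bound proves (a), including $h=0$ by continuity.

For (b) we may assume $\mu(g)>0$. Jensen's inequality under the measure proportional to $g\pi_h$ gives
\[
\partial_h\log\pi_h(g)=\frac{\pi_h(gs_h)}{\pi_h(g)}\le L\Big\{2B+\log\frac{\pi_h(g/p_h)}{\pi_h(g)}\Big\}\le L\{2B-\log\pi_h(g)\},
\]
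because $\pi_h(g/p_h)=\mu(g)\le1$. This is (b).

Finally, $\pi_h(1/p_h)=1$ implies $\pi_h\{\log(1/p_h)>t\}\le e^{-t}$. By \eqref{eq:score}, $\|s_h\|_h\le L(2B+\sqrt2)\le4LB$. Part (c) follows from $\partial_h\pi_h(g)=\Cov_{\pi_h}(g,s_h)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:step}}
\begin{proof}
Write $D_h(g,v)$ for the bilinear form of $D_h$. Since $(I-K_h)^2\preceq I-K_h$,
\[
\|K_hg-v\|_h^2\le\|g-v\|_h^2-2D_h(g,g-v)+D_h(g)=\|g-v\|_h^2+D_h(v)-D_h(g-v).
\]
This proves (a).

For (b), let $a(w)=\E[g(X)\mid W=w]$. Then $K_hg=\{(\ell a)*\varphi_h\}/\ell_h$ is smooth, with gradient $\Cov(a(W),W\mid X=x)/h$. By \eqref{eq:cov},
\[
h|\nabla K_hg(x)|^2\le2\Var(a(W)\mid X=x).
\]
Thus $K_hg\in\cC$, and $h\pi_h(|\nabla K_hg|^2)\le2\langle g,(K_h-K_h^2)g\rangle_{\pi_h}$. The decrease in variance equals $\langle g,(I-K_h^2)g\rangle_{\pi_h}$. The operator $I-K_h^2$ dominates both $I-K_h$ and $2(K_h-K_h^2)$, which proves (b).

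Conditional expectation minimizes squared error. Hence every measurable estimator $\hat g$ satisfies
\begin{equation}\label{eq:est}
D_h(g)\le\frac1{Z_h}\int\E\Big[\ell(x+\sqrt h\xi)\{g(x)-\hat g(x+\sqrt h\xi)\}^2\Big]\mu(dx).
\end{equation}
Taking $g=\hat g=v$ and using dominated convergence proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{t:rm}}
We need four lemmas. The first two reduce the problem to bounded densities.

\begin{lemma}\label{l:bounded}
Suppose that $Lh_n\le1/2$ and that $u_n\ge0$ is bounded. Define $u_k=K_ku_{k-1}$ for $k>n$. Then
\[
\|(u_n\pi)K_{n+1}\cdots K_k-u_k\pi\|_1\le4\|u_n\|_\infty\,\omega(h_n).
\]
Moreover, $\sum_{k>n}D_k(u_{k-1})$ and $\sum_{k>n}h_k\cE(u_k)$ are finite, and $\Var_\pi(u_k)$ converges.
\end{lemma}
\begin{proof}
We have $0\le u_k\le\|u_n\|_\infty$, and reversibility gives $(u_{k-1}\pi_k)K_k=u_k\pi_k$. Change the reference measure along the sequence $\pi,\pi_{n+1},\dots,\pi_k,\pi$. By Proposition \ref{p:path}(a), these changes have total $\|\cdot\|_1$ size at most $4\omega(h_n)$. This proves the first claim.

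The same proposition shows that $e^{\omega(h_k)}\Var_k(u)$ is nonincreasing in $k$ for each fixed $u$. By Proposition \ref{p:step}(b) and $\pi\le e^{\omega(h_k)}\pi_k$, the sequence $e^{\omega(h_k)}\Var_k(u_k)$ therefore decreases at step $k$ by at least $\max\{D_k(u_{k-1}),h_k\cE(u_k)\}$. Both series converge, and so does this sequence. Its difference from $\Var_\pi(u_k)$ tends to zero.
\end{proof}

\begin{lemma}\label{l:ui}
For every initial law and every $\varepsilon>0$, there is a sequence $(u_k)_{k\ge n}$ as in Lemma \ref{l:bounded} with $\|\nu_k-u_k\pi\|_1\le\varepsilon$ for all $k\ge n$.
\end{lemma}
\begin{proof}
Fix $j\ge1$ with $Lh_j\le1/2$. For a Borel set $A$ and $N\ge j$, let $g_k=K_{k+1}\cdots K_N1_A$. Apply Proposition \ref{p:path}(b) from $0$ to $h_N$, and then between consecutive couplings, using $\pi_k(g_{k-1})=\pi_k(g_k)$. This gives
\[
e^{Lh_j}\{2B-\log\pi_j(g_j)\}\ge2B-\log\pi(A),
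\]
and hence $\pi_j(g_j)\le e^{2B}\pi(A)^{1/2}$. Now $\nu_N(A)=\nu_j(g_j)$, where $0\le g_j\le1$ and $\nu_j\ll\pi_j$. So $\nu_N(A)\to0$ as $\pi(A)\to0$, uniformly in $N\ge j$.

The set $\{d\nu_N/d\pi>R\}$ has $\pi$-measure at most $1/R$. We can thus choose $R$ so that its $\nu_N$-measure is at most $\varepsilon/2$ for all $N\ge j$. Then choose $n\ge j$ with $4R\omega(h_n)\le\varepsilon/2$, and take $u_n=\min\{d\nu_n/d\pi,R\}$.
\end{proof}

Note that $|\pi(u_k)-1|\le\varepsilon$ in Lemma \ref{l:ui}. To prove $\nu_k(A)\to\pi(A)$, it is therefore enough to show $\Cov_\pi(u_k,1_A)\to0$ for all sequences in Lemma \ref{l:bounded}. To prove convergence in total variation, it is enough to show $\Var_\pi(u_k)\to0$.

\begin{lemma}\label{l:trap}
Let $v$ be bounded and not $\pi$-almost everywhere constant. Suppose that the iterations can be split into consecutive finite blocks $I_1,I_2,\dots$, with bounded functions $v_j$, so that
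\[
\varepsilon_j=\max_{k\in I_j}\|v_j-v\|_k+\Big\{\sum_{k\in I_j}D_k(v_j)\Big\}^{1/2}
\]
is summable. Then the sampler fails. In particular, it fails if $\sum_kD_k(v)<\infty$.
\end{lemma}
\begin{proof}
The last statement follows by taking $v_j=v$ and choosing blocks whose sums are at most $4^{-j}$ for $j\ge2$. After a common affine transformation of $v$ and the $v_j$, we may assume that $v\pi$ is a probability measure.

We first show that a chain started late from $v\pi$ stays near $v\pi$. Let $n$ be the last index before block $J$, where $J$ is so large that $n\ge1$, $Lh_n\le1/2$ and $e^{\omega(h_n)}\le4$. Put $u_n=v$ and $u_k=K_ku_{k-1}$. The norms $[u]_k=e^{\omega(h_k)/2}\|u\|_k$ are nonincreasing in $k\ge n$ and dominate the norm of $L^2(\pi)$. If block $I_j$, $j\ge J$, begins at $i$, then Proposition \ref{p:step}(a) gives
\[
[u_k-v_j]_k^2\le[u_{i-1}-v_j]_i^2+4\sum_{l\in I_j}D_l(v_j),\qquad k\in I_j .
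\]
By the triangle inequality, $[u_k-v]_k\le[u_{i-1}-v]_{i-1}+4\varepsilon_j$. Together with Lemma \ref{l:bounded}, this yields
\[
\sup_{N>n}\|(v\pi)K_{n+1}\cdots K_N-v\pi\|_1\le4\sum_{j\ge J}\varepsilon_j+4\|v\|_\infty\omega(h_n).
\]
Since $v\pi\ne\pi$, there is a bounded continuous $\psi$ with $\pi(\psi)=0$ and $\pi(v\psi)=1$. Fix $J$ so large that $\pi(v\,K_{n+1}\cdots K_N\psi)\ge1/2$ for all $N>n$. Along a subsequence, $K_{n+1}\cdots K_N\psi$ has a weak-$*$ limit $g$ in $L^\infty(\mu)$, and $g\ne0$.

It remains to return to time zero. Each $K_h$ is injective on $L^\infty(\mu)$. Indeed, $K_hu=0$ implies $\E\{\E[u(X)\mid W]^2\}=0$. Then $(u\mu)*\varphi_h=0$, and the Fourier transform gives $u\mu=0$. Hence $K_1\cdots K_ng$ is not identically zero. It is real analytic on $\R^d$, being a ratio of Gaussian convolutions of bounded functions with positive denominator. Its zero set is therefore Lebesgue null.

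For each $x$, the law of $X_n$ given $X_0=x$ is absolutely continuous with respect to $\mu$. So $\E[\psi(X_N)\mid X_0=x]\to K_1\cdots K_ng(x)$ along the subsequence. Weak convergence to $\pi$ is possible only when this limit is zero.
\end{proof}

\begin{lemma}\label{l:irr}
The prior is irreducible if and only if the posterior is.
\end{lemma}
\begin{proof}
Suppose $g_n\to g$ shows that one of the two measures is not irreducible. Composing with $\tanh$, we may assume $|g_n|\le1$. The measures are comparable on every ball. Let $\chi_R$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to one on the ball of radius $R$, with $|\nabla\chi_R|\le1/R$. Under the other measure, $\chi_Rg_n\to\chi_Rg$ in $L^2$, and the energies have upper limit at most $2/R^2$. A diagonal sequence converges to $g$ with energy tending to zero.
\end{proof}

\paragraph{Proof of Theorem \ref{t:rm}}
\begin{proof}
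(a) Choose $v\in\cC$ that is not constant on $S$. Proposition \ref{p:step}(c) gives $D_k(v)=\mathcal O(h_k)$, so Lemma \ref{l:trap} applies.

(b) Let $(u_k)$ be as in Lemma \ref{l:bounded}. For each large $k$, choose an interval of indices starting at $k+1$ whose couplings have sum in $[1,2]$. Let $k'$ minimize $\cE(u_j)$ over that interval. Then
\[
\cE(u_{k'})\le\sum_{j>k}h_j\cE(u_j)\longrightarrow0 .
\]
Let $u$ be a weak limit in $L^2(\pi)$ of a subsequence of $(u_{k'})$. By Mazur's lemma, convex combinations of its tails converge strongly to $u$. They belong to $\cC$, and their energies tend to zero by convexity. Lemma \ref{l:irr} shows that $u$ is constant. Consequently $\Cov_\pi(u_{k'},v)\to0$ for all $v\in L^2(\pi)$.

Now fix $v\in\cC$. By Cauchy--Schwarz and Proposition \ref{p:step}(c),
\[
|\pi_j(u_jv)-\pi_j(u_{j-1}v)|=|D_j(u_{j-1},v)|\le C\{h_jD_j(u_{j-1})\}^{1/2},
\]
with $C$ independent of $j$. Sum over $k<j\le k'$, and use Proposition \ref{p:path}(a) for the changes of measure. We obtain
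\[
|\pi(u_{k'}v)-\pi(u_kv)|\le C'\omega(h_k)+C\Big\{2\sum_{j>k}D_j(u_{j-1})\Big\}^{1/2}\longrightarrow0 .
\]
The same holds for the constant function, so $\Cov_\pi(u_k,v)\to0$. Since $\cC$ is dense in $L^2(\pi)$ and the $u_k$ are uniformly bounded, this extends to $v=1_A$.

(c) By Lemma \ref{l:irr} and composition with $\tanh$, there are a bounded nonconstant $v$ and functions $v_j\in\cC$ with $\|v_j-v\|_{L^2(\pi)}<2^{-j}$ and $\cE(v_j)<4^{-j}$. By Propositions \ref{p:path}(a) and \ref{p:step}(c), there are increasing integers $n_j$ such that $h=1/n_j$ satisfies
\[
\|v_j-v\|_h\le2^{-j},\qquad D_h(v_j)\le4^{-j}h .
\]
Let block $j$ consist of $n_j$ iterations with coupling $1/n_j$. Then $\sum_kh_k=\infty$, and Lemma \ref{l:trap} applies with $\varepsilon_j\le2^{1-j}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:hajek}}
\begin{proof}
Expanding the conditional variance in \eqref{eq:dir} gives
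\begin{equation}\label{eq:kernel}
\begin{aligned}
D_h(u)&=\frac1{2Z_h}\iint\{u(x)-u(x')\}^2G_h(x,x')\,\mu(dx)\mu(dx'),\\
G_h(x,x')&=\int\ell(w)\frac{\varphi_h(w-x)\varphi_h(w-x')}{\mu_h(w)}\,dw .
\end{aligned}
\end{equation}

(a) Let $(u_k)$ be as in Lemma \ref{l:bounded}, and suppose $H(c)=\infty$. Since $\sum_kD_k(u_{k-1})<\infty$, there is a subsequence on which $e^{c/h_k}D_k(u_{k-1})\to0$. Fix $0<a<\sqrt{2c}$, and choose $\eta>0$ so small that
\[
(r+4\eta)^2-\tfrac12(r-\eta)_+^2\le c\qquad\text{for }0\le r\le a .
\]
Let $U$ be a connected component of the open set $\{w:\dist(w,S)<a\}$. For $w\in U$, put $r=\dist(w,S)$, and let $O_w$ be the open ball with center $w$ and radius $r+3\eta$. It has positive $\mu$-measure. If $x,x'\in O_w$ and $|w'-w|<\eta$, then
\[
\varphi_h(w'-x)\varphi_h(w'-x')\ge\varphi_h(0)^2e^{-(r+4\eta)^2/h},\qquad
\mu_h(w')\le\varphi_h(0)e^{-(r-\eta)_+^2/(2h)} .
\]
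Integrating over such $w'$ gives $G_h(x,x')\ge c_we^{-c/h}$ for $h\le1$, with $c_w>0$ independent of $h$. By \eqref{eq:kernel}, the variance of $u_{k-1}$ under $\mu(\cdot\mid O_w)$ tends to zero on the subsequence.

If $w,w'\in U$ and $|w-w'|\le\eta$, a point of $S$ nearest to $w$ lies in $O_w\cap O_{w'}$. This open set then has positive $\mu$-measure, so the means of $u_{k-1}$ on the two balls differ by $o(1)$. Any two points of $U$ are joined by a finite chain of such steps, and countably many of the balls cover $U$. Hence there are constants $b_k\in[0,\|u_n\|_\infty]$ such that $u_{k-1}-b_k\to0$ in $\mu$-measure on $U$ along the subsequence. Since $\Var_\pi(u_k)$ converges,
\[
\lim_k\Var_\pi(u_k)\le\|u_n\|_\infty^2\,\pi(U^c).
\]
If $c>\Delta^2/8$, choose $a>\Delta/2$. The set $\{\dist(\cdot,S)<a\}$ is then connected, since a separation would split $S$ into two parts at distance at least $2a$. Thus $\pi(U^c)=0$. If $H(c)=\infty$ for every $c$, we may take $a$ arbitrarily large, with $U$ containing the ball of radius $a$ about a fixed point of $S$. In both cases the limit is zero.

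(b) Split $S$ into nonempty sets $A$ and $S\setminus A$ at a distance $\delta$ with $\delta^2/8>c$. Both are relatively open, so both have positive measure. In \eqref{eq:est}, estimate $1_A$ by choosing the nearer of the two sets. This gives
\[
D_h(1_A)\le Z_h^{-1}\PP(\sqrt h|\xi|\ge\delta/2)=\mathcal O(e^{-c/h})\qquad(h\to0),
\]
and Lemma \ref{l:trap} applies.

(c) For finite $S$ we can take $\delta=\Delta$. The same estimator errs only if the noise crosses the bisecting hyperplane of two points at distance at least $\Delta$. A union bound and the one-dimensional Gaussian tail give $D_h(1_A)=\mathcal O(\sqrt h\,e^{-\Delta^2/(8h)})$. So the sampler fails if the series converges.

Conversely, let $\{x,x'\}$ be an edge of a Euclidean minimum spanning tree of $S$, of length $\delta$. Removing it splits $S$ into two sets at distance $\delta$, so $\delta\le\Delta$. No other point of $S$ lies in the closed ball with diameter $[x,x']$, since it would be at distance less than $\delta$ from both endpoints. In a fixed neighborhood of the midpoint we therefore have
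\[
\mu_h(w)\le\max\{\varphi_h(w-x),\varphi_h(w-x')\}.
\]
In \eqref{eq:kernel}, integrate over the cylinder within distance $h$ of the midpoint along the edge and within $\sqrt h$ across it. For small $h$ this gives $G_h(x,x')\ge c'\sqrt h\,e^{-\delta^2/(8h)}$. Summing over the tree,
\[
D_h(u)\ge c''\sqrt h\,e^{-\Delta^2/(8h)}\Var_\pi(u),
\]
with $c',c''>0$ independent of $h$ and $u$. If the series diverges, Lemma \ref{l:bounded} forces $\Var_\pi(u_k)\to0$.
\end{proof}

\paragraph{Proof of Corollary \ref{c:univ}}
\begin{proof}
A connected support has $\Delta=0$, so both sufficiency claims follow from Theorem \ref{t:hajek}(a). If $H(c)<\infty$ for some $c$, part (b) applies to a prior on two distant points.

Suppose now that $H(c)<\infty$ for every $c>0$. A diagonal argument gives a strictly decreasing sequence $\delta_k\to0$ with $\sum_ke^{-\delta_k^2/(2h_k)}<\infty$. On the first coordinate axis, spread mass $2^{-k}$ uniformly over $\{\delta_{k+1}<|x_1|\le\delta_k\}$ for each $k\ge1$. The support of this prior is a segment. For $A=\{x_1>0\}$, inequality \eqref{eq:est} with $\hat g=1_A$ gives
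\[
D_k(1_A)\le Z_{h_k}^{-1}\big(2^{1-k}+e^{-\delta_k^2/(2h_k)}\big).
\]
This is summable, so the sampler fails.
\end{proof}

\subsection{Extension to Locally Lipschitz Likelihoods}\label{s:lip}
Suppose that $S$ is compact and that $f\ge0$ is locally Lipschitz. Then $|\ell(w)-\ell(x)|\le C|w-x|$ for $x\in S$ and $w\in\R^d$, and $\ell_h\ge c>0$ on $S$ for $h\le1$. Since
\[
\partial_h\ell_h(x)=\frac1{2h}\E\big[\{\ell(x+\sqrt h\xi)-\ell(x)\}(|\xi|^2-d)\big],
\]
we have $|s_h|\le C'h^{-1/2}$ on $S$. Proposition \ref{p:path}(a) therefore holds for $h\le1$ with $\omega(h)=2C'\sqrt h$. In addition, $e^{-\omega(h)}\pi_h$ is nonincreasing. This replaces Proposition \ref{p:path}(b) in Lemma \ref{l:ui}, where it gives $\pi_j(g_j)\le e^{\omega(h_j)}\pi(A)$.

On $S$ we also have $\Cov(W\mid X=x)\preceq(h/c)I$. So Proposition \ref{p:step}(b) holds up to a constant factor in the gradient term, after multiplying $K_hg$ by a cutoff equal to one near $S$. The other steps in the proofs of Theorems \ref{t:rm} and \ref{t:hajek} use only that $\ell$ is continuous and $0<\ell\le1$.

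\subsection{Proof of Theorem \ref{t:finite}}
\begin{proof}
For $0\le g\le1$ and $0\le h\le h_1$, define
\[
\Psi_h(g)=e^{Lh}\{2B-\log\Var_h(g)\}\in[2B,\infty].
\]
This is nondecreasing in $h$: for $h'\le h$, apply Proposition \ref{p:path}(b) to $\{g-\pi_{h'}(g)\}^2$, whose $\pi_h$-mean is at least $\Var_h(g)$. We also have $\Psi_h(K_hg)\ge\Psi_h(g)$.

Fix $g$, and let $g_k=K_{k+1}\cdots K_Ng$, with $g_N=g$. Put $\lambda_k=-\log\Var_k(g_{k-1})$, and suppose first that $Lh_k\lambda_k\le1$. The inequality $\Psi_0(g_{k-1})\le\Psi_{h_k}(g_{k-1})$ reads
\[
\Var_\pi(g_{k-1})\ge\exp\{-(e^{Lh_k}-1)(2B+\lambda_k)\}\Var_k(g_{k-1}).
\]
Combine this with Propositions \ref{p:step}(b) and \ref{p:path}(a) and the Poincar\'e inequality:
\begin{align*}
\Var_k(g_k)-\Var_k(g_{k-1})
&\ge\frac{h_k}{C_P}\exp\{-2LBh_k-(e^{Lh_k}-1)(2B+\lambda_k)\}\Var_k(g_{k-1})\\
&\ge\frac{h_k}{5C_P}\Var_k(g_{k-1}).
\end{align*}
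The last step uses $LBh_k\le1/8$, $e^{Lh_k}-1\le1.07Lh_k$, and $\frac14+1.07\cdot\frac54<\log5$. Since $h_k\le C_P$,
\[
\Psi_{h_k}(g_{k-1})-\Psi_{h_k}(g_k)\ge\log\Big(1+\frac{h_k}{5C_P}\Big)\ge\frac{h_k}{6C_P}.
\]
If instead $Lh_k\lambda_k>1$, then $\Psi_{h_k}(g_{k-1})\ge2B+1/(Lh_k)$.

Now fix $j\le n<N$ and $h\in[h_{j+1},h_1]$. As we move backward from $N$ to $j$, neither a sweep nor an increase of the coupling decreases $\Psi$. Either the first case holds at every $k\in(n,N]$, or the second holds at one of them. Therefore
\[
\Psi_h(g_j)\ge2B+\Lambda,\qquad\Lambda=\min\Big\{\frac{h_{n+1}+\dots+h_N}{6C_P},\ \frac1{Lh_{n+1}}\Big\}.
\]
Since $Lh\le LBh\le1/8$, this implies $-\log\Var_h(g_j)\ge7\Lambda/8-1/4$. Optimizing over $n$,
\begin{equation}\label{eq:sd}
\Var_h(g_j)^{1/2}\le e^{1/8}\theta_j\qquad\text{for }h_{j+1}\le h\le h_1 .
\end{equation}

By the invariance $\pi_j(g_{j-1})=\pi_j(g_j)$,
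\[
\nu_N(g)-\pi(g)=\{\nu_0(g_0)-\pi_{h_1}(g_0)\}+\sum_{j=1}^{N-1}\{\pi_j(g_j)-\pi_{j+1}(g_j)\}+\{\pi_N(g)-\pi(g)\}.
\]
Proposition \ref{p:path}(a) gives $\|d\nu_0/d\pi_{h_1}\|_{h_1}\le e^{1/8}M$. By Cauchy--Schwarz and \eqref{eq:sd}, the first term is at most $2M\theta_0$. By Proposition \ref{p:path}(c) and \eqref{eq:sd}, the $j$th summand is at most $5LB(h_j-h_{j+1})\theta_j$. The last term is at most $2LBh_N$. Taking the supremum over $g$ completes the proof.
\end{proof}

\paragraph{Proof of Corollary \ref{c:rate}}
\begin{proof}
We have $h_1\le C_P/(8\kappa)$, so Theorem \ref{t:finite} applies. Let $t_k=k_0+(k-k_1)_+$. For $k_1\le n<N$, the two entries in the definition of $\theta_j$ are at most
\[
\Big(\frac{t_n+1}{t_N+1}\Big)^4\qquad\text{and}\qquad\exp\Big(-\frac{8t_n}{3k_0}\Big).
\]
For $k_1\le j<N$, choose $n\in[j,N)$ with $t_n=\lfloor\sqrt{t_jt_N}\rfloor$. As $k_0\le t_j$, we get $\theta_j\le C(t_j/t_N)^2$. The difference $h_j-h_{j+1}$ vanishes for $j<k_1$ and is at most $56C_P/t_j^2$ afterward. So the last two terms of Theorem \ref{t:finite} are $\mathcal O(C_PLB/t_N)$.

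The choice $n=0$ gives $\theta_0\le\max\{M^{-4},M^{-8/3}\}\le M^{-2}$. Also $\theta_0\le\theta_{k_1}$. Hence $M\theta_0\le\theta_{k_1}^{1/2}=\mathcal O(k_0/t_N)$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
Below, $c$ and $C$ are positive universal constants that may change between lines. Given $q_1,\dots,q_N\in[0,1]$, put $\rho_k=\prod_{j=k+1}^N(1-q_j)$. Both parts use the identity
\begin{equation}\label{eq:weights}
\rho_0+\sum_{k=1}^N\rho_kq_k=1 .
\end{equation}

\begin{proof}[Proof of (a)]
Write $x=(s,r)\in\R\times\R^{m-1}$, and let $\Phi$ be the standard normal distribution function. For $\lambda\ge1$, take
\[
\mu=N(\tfrac12,1)\otimes\delta_0,\qquad
\ell(s,r)=\tfrac12e^{-(s+1/2)^2/2}\big\{1+\Phi(s)(1-e^{-\lambda|r|^2/2})\big\}.
\]
Then $f=-\log\ell\ge0$ and $\|\nabla^2f\|\le C\lambda$, so we set $\lambda=L/C$. The posterior is $N(0,\frac12)\otimes\delta_0$, with $C_P=1/2$, and $Z=2^{-3/2}e^{-1/4}>e^{-2}$. The initial law $\nu_0=N(\frac12,\frac12)\otimes\delta_0$ has $M=e^{1/4}$.

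Consider one sweep with coupling $h$, and put
\[
\sigma^2=\frac h{1+h},\quad q=1-\frac1{(1+h)^2},\quad\alpha=\frac{s-h/2}{1+h},\quad b=1-(1+\lambda h)^{-(m-1)/2}.
\]
We have $\sigma^2\le q\le2h$ and $c\min\{1,m\lambda h\}\le b\le1$. After integrating out the last $m-1$ coordinates of $W$, the first coordinate of the chain moves to
\begin{equation}\label{eq:ar}
s'=(1-q)s+\frac{\sigma^4}2+\frac{\sigma\zeta}{1+h}+\sigma\xi' .
\end{equation}
Here $\zeta$ has density proportional to $1+b\Phi(\alpha+\sigma\zeta)$ with respect to $N(0,1)$, and $\xi'$ is independent of it. Gaussian integration by parts gives $0\le\E\zeta\le\sigma/2$, and clearly $\E\zeta^2\le2$. Thus $\E[s'\mid s]-(1-q)s\in[0,q]$ and $\Var(s'\mid s)\le3q$. It follows that $\E[s'^2\mid s]\le(1-q)s^2+4q$. For every schedule, the iterates therefore satisfy $\E s_k^2\le4$ and
\begin{equation}\label{eq:tight}
\PP(|s_k|\le3)\ge5/9 .
\end{equation}

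We compare \eqref{eq:ar} with the centered Gaussian chain
\[
s'=(1-q)s+\frac{\sigma\xi}{1+h}+\sigma\xi'.
\]
Its noise variance in one step is at most $q$, so its accumulated noise variance never exceeds one. Let $F_k(s)$ be the mean of $\Phi(s_N)$ for this chain, started from $s$ at time $k$. Then
\[
F_k(s)=\Phi\big(\rho_ks/\sqrt{1+V_k}\big)\qquad\text{for some }V_k\in[0,1].
\]
In particular $F_k$ is increasing, $F_k'\ge c\rho_k$ on $[-6,6]$, and $\E F_0(s_0)\ge\frac12+c\rho_0$.

Fix $k$ and $s$, take $h=h_k$, and define the increasing function
\[
Q(t)=\E F_k\Big((1-q)s+\frac{\sigma^4}2+\frac{\sigma t}{1+h}+\sigma\xi'\Big).
\]
By \eqref{eq:ar},
\[
K_kF_k(s)-F_{k-1}(s)=\{\E Q(\xi)-F_{k-1}(s)\}+\frac{b\Cov(Q(\xi),\Phi(\alpha+\sigma\xi))}{1+b\,\E\Phi(\alpha+\sigma\xi)} .
\]
The first term is the effect of the shift $\sigma^4/2$, and the second involves the covariance of two increasing functions. Both are nonnegative for all $s$.

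Suppose $|s|\le3$. Restricting to $|\xi|,|\xi'|\le1$ shows that the first term is at least $c\rho_k\sigma^4$. On $[-1,1]$, the two functions in the covariance have derivatives at least $c\rho_k\sigma/(1+h)$ and $c\sigma$. Write the covariance as half the mean product of their increments between two independent copies of $\xi$, and restrict both copies to $[-1,1]$. This shows that the second term is at least $c\rho_kb\sigma^2/(1+h)$. Using the first term when $h\ge1$ and the second when $h<1$,
\[
K_kF_k(s)-F_{k-1}(s)\ge c\rho_kq_k\min\{1,m\lambda h_k\}\qquad(|s|\le3).
\]

Take expectations under the law of $s_{k-1}$, apply \eqref{eq:tight}, and sum over $k$. The posterior mean of $\Phi(s)$ is $1/2$, so
\[
\TV(\nu_N,\pi)\ge\E\Phi(s_N)-\tfrac12\ge c\Big[\rho_0+\sum_{k=1}^N\rho_kq_k\min\{1,m\lambda h_k\}\Big].
\]
By \eqref{eq:weights}, the bracket is at least $\min\{1,m\lambda\min_kh_k\}$. Also, the indices with $h_k\le1/(4N)$ carry total weight at most $1/2$, because $\rho_kq_k\le2h_k$. So the bracket is at least $\frac12\min\{1,m\lambda/(4N)\}$ as well. These two bounds prove (a).
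\end{proof}

\begin{proof}[Proof of (b)]
Let $A=\{-1\}$. Here $\pi_h(A)=1/(1+e^{2/(1+h)})$, so $\pi_h(A)-\pi(A)\ge c\min\{1,h\}$. The kernel $K_h$ on $\{-1,1\}$ has second eigenvalue $1-q(h)$, where
\[
q(h)=D_h(1_A)/\Var_h(1_A)\in[0,1].
\]
By \eqref{eq:est}, $q(h)\le Ce^{-1/(2h)}$ for $h\le1$, and we may take $C\ge1$. With $q_k=q(h_k)$, we have $\nu_k(A)=(1-q_k)\nu_{k-1}(A)+q_k\pi_k(A)$. Since $\nu_0(A)-\pi(A)\ge c$,
\[
\nu_N(A)-\pi(A)\ge c\Big[\rho_0+\sum_{k=1}^N\rho_kq_k\min\{1,h_k\}\Big].
\]
Indices with $h_k\le1/\{2\log(2CN)\}$ have $q_k\le1/(2N)$, and so carry total weight at most $1/2$ in \eqref{eq:weights}. The bracket is therefore at least $1/\{4\log(2CN)\}$.
\end{proof}

\end{document}
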